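\documentclass[11pt,oneside]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\red}{\operatorname{red}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{Causal Prediction at Every Horizon:\\ Verifying Finite-Memory Formulas\\ in Dynamic Causal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction about a system that evolves in time is usually a rule, applied once per time step. Such a rule makes infinitely many claims, one for each horizon and each schedule of interventions. We show how to check all of them at once.

We consider dynamic causal networks with an infinite past and hidden confounding of unrestricted time span. Their models are stationary and have strictly positive mechanisms on finite domains of any size. A \emph{finite-memory formula} keeps finitely many tables, indexed by variables of the last few time slices. It updates them by products, quotients and sums over variables, and returns a normalised distribution. We prove that the schedules at which such a formula equals the causal effect form a regular language, and we construct its automaton. Correctness at every horizon is therefore decidable, and one can compute least-cost experiments that refute the formulas of competing networks.

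For a fixed window length, a wrong formula fails within a horizon that is doubly exponential in a polynomial of the input size. This bound is sharp up to the polynomial, and the decision problem is EXPSPACE-hard. If the tables may be indexed by whole histories, the problem is undecidable, and no effective calculus is both sound and complete for it.
\end{abstract}

\chapter{Introduction}

\section{Causality and Recurrence}

We expect a mechanism that works today to work tomorrow, and so we predict by repeating a rule. Dynamic causal networks (DCNs) give this habit a precise form. The algorithms of (Blondel, Arias and Gavald\`a, 2017) and (Blondel, 2023) express the effect of an intervention as a product of transition matrices, with one more factor for each time step.

The second of these works also learns finite causal graphs from experiments. Its algorithm ALCAM first computes what each candidate graph predicts for every possible experiment, and then selects cheap experiments on which the predictions differ. A DCN has infinitely many experiments. To carry out the same plan over time we must answer the following question: \emph{given a prediction rule and a network, at exactly which experiments is the rule right?}

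For a simple example, let $X_t$ be the dose given to a patient on day $t$ and $Z_t$ a clinical marker, with edges $Z_{t-1}\to X_t\to Z_t$ and $Z_{t-1}\to Z_t$. The distribution of $Z_n$ under the doses $c_1,\dots,c_n$ is $R_n$, where
\begin{equation}\label{eq:dose}
R_0(z_0)=P(z_0),\qquad R_t(z_t)=\sum_{z_{t-1}}P(z_t\mid z_{t-1},c_t)\,R_{t-1}(z_{t-1}).
\end{equation}
If consecutive doses have a hidden common cause, the rule remains right for all $n$. Suppose instead that $Z_t$ and $Z_{t+1}$ have a hidden common cause $U_t$. The rule is still right for $n=1$, since it adjusts for the only parent of $X_1$. It is wrong for $n=2$. To see this, let the doses and $U_1$ be independent fair coins, $Z_1=X_1\oplus U_1$ and $Z_2=Z_1\oplus U_1$. The rule predicts a fair coin, while the intervention gives $Z_2=c_1$. A small perturbation makes this model positive, and Lemma~\ref{lem:stationary} makes it stationary.

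Thus a rule can pass at one horizon and fail at the next. It is not evident that any finite number of checks is enough.

\section{Contributions}

All models have strictly positive mechanisms and finite domains, whose sizes are not fixed in advance. Formulas use products, quotients and sums over variables, but not the addition of separate terms. Each of their variables belongs to a definite time slice, and their outputs are compared after normalisation. In this setting our contributions are as follows:

\begin{itemize}
\item We prove that the schedules at which a finite-memory formula is correct in a given DCN form a regular language, and we compute its automaton (Theorem~\ref{thm:main}). Chains of hidden confounders may be infinite. Hidden variables may have parents, so hidden Markov models are included.

\item We compute, among all schedules, a least-cost set of experiments that refutes the finite-memory formulas of competing DCNs. The experiments need only one value of each intervened variable (Corollary~\ref{cor:cost}).

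\item We determine how late a first error can be. For input size $m$ and a fixed window length, it comes by horizon $2^{2^{m^{O(1)}}}$, and it can come as late as $2^{2^{m^{\Omega(1)}}}$. Deciding whether it comes at all is EXPSPACE-hard (Theorem~\ref{thm:late}).

\item We prove that the restriction on memory cannot simply be dropped. With tables indexed by histories, correctness at every horizon is undecidable, even for a Markov chain (Theorem~\ref{thm:undecidable}).
\end{itemize}

\chapter{Background and Previous Work}

\section{Dynamic Causal Networks}

\begin{definition}[Dynamic Causal Network]
Let $V$ and $U$ be finite sets of observed and hidden metavariables, and let $\ell\ge1$. A DCN is a directed acyclic graph with vertices $A_t$, for $A\in V\cup U$ and $t\in\mathbb Z$. It is invariant under time shifts, and its edges go forward by between $0$ and $\ell$ slices.

A \emph{model} gives each vertex a finite domain and a \emph{mechanism}, that is, a strictly positive conditional distribution given its parents. A model is \emph{stationary} if these do not depend on $t$; we then use its unique stationary law. A model is \emph{started at $-b$}, where $b\ge0$, if all mechanisms at times $t\le-b$ are uniform. In a started model the domains and the later mechanisms may vary with time.
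\end{definition}

Interventions are defined by the truncated factorisation (Pearl, 1995).

\section{Causal Formulas}

\begin{definition}[Term]
Every variable has a sort, and every table symbol has a list of argument sorts. A \emph{factor} is a table symbol applied to variables. \emph{Terms} are generated from $1$ and the factors by the operations $fg$, $1/f$ and $\sum_z f$. An \emph{interpretation} gives each sort a finite nonempty domain and each table strictly positive entries.
\end{definition}

In a DCN the sorts are the vertices. There are infinitely many variables of each sort, so a term may use several copies $z,z',\dots$ of one vertex, as the front-door formula does. For each observed vertex we single out one variable, its \emph{constant}, which is never summed.

\begin{definition}[Schedule]
Fix a finite alphabet $\cA$. A \emph{schedule} is a word $w=a_1\cdots a_n$ over $\cA$, and $n\ge1$ is its \emph{horizon}. We put $a_t=\bullet$, an extra letter, for $t\le0$.

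A \emph{regime} $r$ assigns to each letter $a$ two disjoint sets $X_r(a),W_r(a)\subseteq V$, both empty for $\bullet$. A vertex $A_s$ is \emph{intervened} if $A\in X_r(a_s)$, \emph{conditioned} if $A\in W_r(a_s)$, and \emph{fixed} in either case. Set the intervened vertices to their constants. The \emph{window probability} $P_r^t(v)$ is the resulting probability that the conditioned vertices up to time $t$ equal their constants, and that the observed vertices of slices $t-\ell,\dots,t$ that are not fixed equal $v$.
\end{definition}

The regime with no fixed vertices gives the observational distribution of a window.

\begin{definition}[Finite-Memory Formula]
A \emph{finite-memory formula} has finitely many regimes and finitely many \emph{registers}. At time $t$, a register is a table whose argument sorts are observed vertices of slices $t-\ell+1,\dots,t$, in a pattern that does not depend on $t$. Several arguments may have the same sort. At time $0$ all registers equal $1$.

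For $t\ge1$, each register at time $t$ and an \emph{output} $O_t(y)$ are given by terms in the registers at time $t-1$ and the window probabilities $P_r^t$. These terms use only variables and constants of observed vertices in slices $t-\ell,\dots,t$. Up to a time shift, they depend only on $a_{t-\ell}\cdots a_t$. Here $y$ lists the free variables of the output other than constants. The \emph{prediction} at $w$ is $O_n(y)/\sum_yO_n(y)$.
\end{definition}

\begin{definition}[Correctness]
Two formulas with the same list $y$ \emph{agree at $w$} in a DCN if their predictions at $w$ coincide in every stationary model and for all values of the constants. A \emph{causal effect} is a formula without registers whose output is a marginal of $P_r^n$. A formula for this effect is \emph{correct at $w$} if it agrees with it at $w$.
\end{definition}

A causal effect thus predicts $P(Y\mid do(X=c),W=c')$, where $Y$ lies in the last window, and $X$ and $W$ are spread over time as the schedule prescribes.

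Rule~\eqref{eq:dose} is a formula with one register. So is the output $\sum_{V\setminus Y}T^{n-2}A\,P(V_0)$ of the DCN-ID algorithm for static hidden confounders (Blondel, 2023), for an intervention at time $1$ and $n\ge2$. There $T$ is the transition matrix, $A$ is a term in the distribution of four consecutive slices, and $\ell=3$. The definition also covers nonlinear recursions such as normalised filters, and formulas that combine observations with data from other regimes.

The \emph{input size} $m\ge2$ bounds $\ell$, $|\cA|$ and the number of symbols needed to write the repeating part of the graph, the regimes and the terms.

\section{Identification and Verification}

Do-calculus finds a formula for every identifiable effect in a finite graph (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Whether a \emph{given} formula is correct is a different question. (Shpitser, VanderWeele and Robins, 2010) answer it for covariate adjustment, and this answer underlies the graph distances of (Peters and B\"uhlmann, 2015) and (Henckel, W\"urtzen and Weichwald, 2024). (Freni, Henckel and Weichwald, 2026) formulate the general problem for one formula in one finite graph. They give an almost surely correct verifier for regular exponential families and leave the nonparametric case open. See also (\emph{Validating Identifying Functionals}, 2026) on using one functional in several graphs, and (Ibeling, Icard and Moss\'e, 2024) on the logic of probabilistic languages with summation.

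The closest result that is uniform in time is due to (Jahn, Karnik and Schulman, 2025). They decide identifiability at all horizons by cutting a hedge between two slices where its boundary pattern repeats. We also look for a finite boundary pattern, in the manner of (Nerode, 1958). However, a hedge has boundedly many vertices in each slice, whereas an unfolded formula may contain exponentially many copies of a slice, nested under divisions. Moreover, one sum at the last step can start a chain of cancellations that reaches back to the first.

\chapter{Distinguishability of Terms}\label{ch:terms}

This chapter provides a normal form for single terms. Time plays no role in it.

\section{Notation and Basic Lemmas}

\begin{definition}[Diagram]
A \emph{diagram} $N$ consists of a finite set $K$ of variables, its \emph{core}, and finitely many \emph{items}. An item is either a factor with a nonzero integer exponent, or a \emph{denominator}, which is a connected diagram. A factor is listed at most once, while denominators may repeat. The value of $N$ is
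\[
\sum_K\ \prod(\text{factors, with their exponents})\Big/\prod(\text{denominators}).
\]
The bound variables of $N$ are those of $K$ and the bound variables of its denominators. They are named apart from each other and from the free variables. The \emph{scope} of an item is its set of free variables, and every core variable must lie in some scope. Two variables are \emph{adjacent} if they lie in a common scope. The diagram is \emph{connected} if $K$ is nonempty, is connected under adjacency, and meets every scope.
\end{definition}

An \emph{isomorphism} of diagrams is a renaming of bound variables that respects sorts and fixes the free variables.

\begin{definition}[Reduced Diagram]
For a nonempty connected set $Z\subseteq K$, the \emph{limb} $N[Z]$ is the diagram with core $Z$ whose items are those with a scope that meets $Z$. A diagram is \emph{reduced} if its denominators are reduced and none of them is isomorphic to one of its limbs.
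\end{definition}

A limb of a reduced diagram is connected and reduced.

\begin{lemma}[Reduction]\label{lem:reduce}
From a term $f$ one can compute a reduced diagram $\red(f)$ that equals $f$ up to a product of powers of domain sizes. Neither the number of bound variables nor the number of occurrences of variables of any sort increases.
\end{lemma}

\begin{proof}
We use induction on $f$. For a product, join the cores and the items, adding the exponents of equal factors. For $\sum_z$, add $z$ to the core. For an inverse, note that a diagram is the product of the limbs of the components of its core and the contributions of the items that avoid the core. Turn these limbs into denominators, negate the exponents of the factors that avoid the core, and multiply by the denominators that avoid it.

In each case the result has reduced denominators. As long as a denominator $D$ is isomorphic to a limb $N[Z]$, \emph{cancel} them: delete $D$, the set $Z$ and the items that meet $Z$. The scope of $D$ avoids $Z$, so summing over $Z$ first shows that the value is unchanged. At any stage, a core variable that lies in no scope is deleted and contributes a domain size.
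\end{proof}

\section{Structure of What Follows}

The proof of the main theorem has three steps.

\textbf{1. Reading dependence from a diagram.} A term depends on a variable exactly when that variable is free in its reduced diagram (Lemma~\ref{lem:unique}).

\textbf{2. Removing stationarity.} Stationary models can be replaced by started models, which have a new table for every vertex (Lemma~\ref{lem:stationary}).

\textbf{3. Summarising the past.} The diagrams of the registers grow without bound, but they contain boundedly many variables of the current window. We show that later steps can take them apart in only boundedly many ways. A finite list of relations then determines the outcome of every later computation (Lemma~\ref{lem:transfer}). This is the central step.

\section{Graphical Conditions for Equality}

We remove division by computing modulo a prime, and then count assignments. The counting argument is that of (Lov\'asz, 1967), in its modular form for structures without automorphisms of prime order (Faben and Jerrum, 2015).

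Fix $s\ge1$ and a prime $p>2s$. For a reduced diagram $N$ with at most $s$ bound variables, define a diagram $\widehat N$ without denominators recursively. Replace each isomorphism class of $k$ denominators $D$ by $p-k$ copies of $\widehat D$, multiplied into the diagram with fresh bound variables. Note that $s+1\le p-k<p$.

By induction, if $D$ is connected then so is $\widehat D$, and they have the same free variables. We call the cores of the copies the \emph{cells} of $\widehat N$. They are the components that remain when the core $K$ of $N$ is removed from the core of $\widehat N$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $N$ and $M$ be reduced, with at most $s$ bound variables each. If $\widehat N\cong\widehat M$, then $N\cong M$. Moreover, $p$ does not divide the number of automorphisms of $\widehat N$.
\end{lemma}

\begin{proof}
We use induction on the larger number of bound variables, with $s$ and $p$ fixed. Call a bound variable of $\widehat N$ \emph{crowded} if it lies in one of $s+1$ disjoint connected sets $C_1,\dots,C_{s+1}$ of bound variables whose limbs are isomorphic. These limbs have the same set $\partial$ of free variables, and therefore:
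\begin{quote}
$(*)$ A connected set of bound variables that avoids $\partial$, and meets or is adjacent to $C_i$, is contained in $C_i$.
\end{quote}
Variables in cells are crowded. We claim that variables in $K$ are not. Suppose that $C_1$ meets $K$. Since $|K|\le s$, another of the sets, say $C_2$, avoids $K$. It lies in a cell $E$, which belongs to a copy of some $\widehat D$. Every element of $\partial$ is then in $E$ or free in $D$.

Suppose that $\partial$ contains some $b\in E$. A path in $C_1\cup\{b\}$ from $b$ to $K$ leaves $E$ at a variable of $C_1$ that is free in $D$. The cell $E'$ of another copy of $\widehat D$ is adjacent to this variable and avoids $\partial$. By $(*)$, $|C_1|>|E'|\ge|C_2|$, which is impossible.

So $\partial$ avoids $E$. By $(*)$, $C_2=E$, and $\partial$ is the scope of $D$. Put $Z=C_1\cap K$. By $(*)$ again, $C_1$ consists of $Z$ and the cells of the denominators whose scope meets $Z$. Hence $Z$ is connected in $N$, and $\widehat{N[Z]}=\widehat N[C_1]\cong\widehat D$. Both $N[Z]$ and $D$ have fewer bound variables than $N$, because $D$ is not an item of $N[Z]$. By induction $N[Z]\cong D$, although $N$ is reduced. This proves the claim.

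An isomorphism $\widehat N\to\widehat M$ therefore maps the core of $N$ to that of $M$, and cells to cells. By induction it matches the isomorphism classes of denominators. It preserves the numbers $p-k$ and the factors outside the cells, so $N\cong M$.

Finally, let $\sigma$ be an automorphism with $\sigma^p=1$. It permutes $K$, and it fixes $K$ pointwise because $|K|<p$. It then permutes the fewer than $p$ cells of each class, so it maps each cell to itself. By induction it is the identity on each cell. Cauchy's theorem gives the second statement.
\end{proof}

\begin{lemma}[Uniqueness]\label{lem:unique}
Reduced diagrams that have equal values in every interpretation are isomorphic. In particular, a term $f$ is independent of a variable $z$ in every interpretation if and only if $z$ is not free in $\red(f)$.
\end{lemma}

\begin{proof}
Let $N$ and $M$ be the diagrams. Let $s$ bound their numbers of bound variables and the absolute values of all their exponents, and take a prime $p>2s$. Give the sorts disjoint domains, with sizes congruent to $1$ modulo $p$, large enough for all variables of $\widehat N$ and $\widehat M$ to take distinct values. Fix distinct values for the free variables.

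Regard the table entries as indeterminates $\xi_e$. Then $N=M$ as rational functions. By induction, the value of every diagram lies in the localisation of $\mathbb Z[\xi]$ at the maximal ideal generated by $p$ and all $\xi_e-1$, and has residue $1$. This ring maps to the local ring $\mathbb F_p[\xi]/(\xi_e^p-1)_e$, in which every element $x$ of residue $1$ satisfies $x^p=1$. There $D^{-k}=D^{p-k}$, so $\widehat N$ and $\widehat M$ have the same value. Each of these values is a sum of monomials, one for each assignment of the bound variables, with exponents taken modulo $p$.

Say that $\widehat N$ has $d$ bound variables and $\widehat M$ has at most $d$. Assign $d$ distinct unused values to those of $\widehat N$, and let $\mu$ be the resulting monomial. Distinct factors give distinct entries, so each of the $d$ values appears in an entry that occurs in $\mu$. Any assignment that produces $\mu$, in either diagram, must thus be a bijection onto these values. All exponents are less than $p/2$ in absolute value, so such an assignment amounts to an isomorphism with $\widehat N$.

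The coefficient of $\mu$ in $\widehat N$ is therefore its number of automorphisms, which is nonzero modulo $p$. So $\mu$ occurs in $\widehat M$ as well, $\widehat N\cong\widehat M$, and $N\cong M$ by Lemma~\ref{lem:rigid}. For the last statement, compare $\red(f)$ with the diagram obtained from it by renaming $z$ to a fresh variable.
\end{proof}

\chapter{Formulas and Time}

\section{Time Invariance}

\begin{lemma}[Stationary and Started Models]\label{lem:stationary}
For two finite-memory formulas and a schedule $w$, the following are equivalent:
\begin{enumerate}
\item they agree at $w$;
\item their predictions at $w$ coincide in every stationary model, whenever the constants of each metavariable have the same value at all times;
\item their predictions at $w$ coincide in every started model, for all values of the constants.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (1) implies (2). Assume (3), take a stationary model, and make its mechanisms uniform up to time $-b$. Windows of $\ell$ slices form a Markov chain whose $\ell$-step transition matrix is positive. As $b\to\infty$, the window probabilities therefore converge to their stationary values. These are positive, so the predictions converge too, and (1) follows.

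Assume (2), and take a model $\mathcal M$ started at $-b$, with values for its constants. Identify $I=\{-b-\ell+1,\dots,n\}$ with the integers modulo $|I|$. Define a stationary model in which $A_t$ is a tuple $(A_t^i)_{i\in I}$. Its coordinates are drawn independently given the parents. The coordinate $A_t^i$ has the domain and mechanism of $A_i$ in $\mathcal M$, with $B_{t-j}^{i-j}$ in place of a parent $B_{i-j}$. This is well defined, because an index wraps around only when the mechanism is uniform.

For each residue $d$, the variables $A_t^{t+d}$ form a subsystem that restarts once per period. These subsystems are independent, and the one with $d=0$ coincides with $\mathcal M$ on $I$. At all times, let the constant of $A$ be the tuple of the constants of the vertices $A_i$ in $\mathcal M$.

Window probabilities factor over the subsystems. Products, quotients and sums preserve this factorisation, so the quotient of the two outputs has the form $\prod_d\rho_d(y^d)$, where $y^d$ is the part of $y$ in subsystem $d$. By (2) it does not depend on $y$. Hence $\rho_0$ does not depend on $y^0$, which is (3).
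\end{proof}

\section{Summarising the Past}\label{sec:past}

Divide the sorts into \emph{old} and \emph{new}. The \emph{weight} of a term or diagram is the number of occurrences of new variables in its factors, including those inside denominators. A factor with exponent $e$ is counted $|e|$ times. We write $f\propto g$ if, in every interpretation, $f/g$ does not depend on the new free variables. This relation is preserved by products, inverses and sums over new variables. It is decidable by Lemma~\ref{lem:unique}.

A \emph{context} is a term whose variables are all new. Besides tables, it may contain placeholder symbols, each applied to distinct variables. Let $\mathbf f=(f_1,\dots,f_k)$ be terms, each given with a list of new arguments that includes its new free variables. We write $C[\mathbf f]$ for the result of substituting them for the placeholders in a context $C$.

Fix $h\ge2$, a set of at most $h$ new sorts, and a set $\Theta$ of at most $h$ tables on these sorts. Call $\mathbf f$ \emph{$h$-bounded} if:
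\begin{itemize}
\item $k\le h^{h+1}$, and each $f_i$ has at most $h$ arguments and weight at most $h$;
\item the new variables in $\mathbf f$ have sorts in the fixed set;
\item every factor in $\mathbf f$ that has no old variable uses a table of $\Theta$.
\end{itemize}
The number of old variables and tables is unrestricted.

\begin{definition}[Pieces]
A \emph{block} of a diagram $N$ is a limb $N[B]$, where $B$ is a connected component of the set of old core variables. The \emph{pieces} of $N$ are its blocks, its factors outside the blocks that contain an old variable (taken without their exponents), and, recursively, the pieces of its denominators outside the blocks. A piece is \emph{open} if it has a new free variable.
\end{definition}

Up to $\propto$, every diagram is a context applied to its open pieces, and this context has no greater weight than the diagram. A context can trigger a cancellation inside a block. The next definition describes all possible results.

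\begin{definition}[Peeling]
Let $\beta$ be a block with core $B$. Let $D$ be a denominator of $\beta$ of positive weight, with scope $\partial$, and let $J$ be a set of new free variables of $\beta$. Let $J^+$ be the union of $J$ and the components of $B\setminus\partial$ that are adjacent to $J$. The \emph{peeling} $\beta^{D,J}$ is obtained by deleting $D$, all items whose scope meets $J^+$, and the core variables that no longer occur.
\end{definition}

Let $\cB(\mathbf f)$ be the smallest collection that contains the open pieces of every $\red(f_i)$ and, together with a block $\beta$, the open pieces of every $\red(\beta^{D,J})$. Its members are taken up to isomorphism and injective renaming of new free variables. We list them in some order, with their new free variables as arguments.

\begin{definition}[Type]
A context is \emph{small} if it has weight at most $3h$ and uses only tables of $\Theta$ and placeholders for $\mathbf f$ and $\cB(\mathbf f)$. The \emph{type} of $\mathbf f$ records the argument sorts of these two lists, and which small contexts $C$ satisfy $C[\mathbf f,\cB(\mathbf f)]\propto1$.
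\end{definition}

\begin{lemma}[Finitely Many Types]\label{lem:count}
The type of an $h$-bounded list is computable, and there are at most $2^{2^{O(h^3)}}$ types.
\end{lemma}

\begin{proof}
A diagram of weight at most $h$ has at most $h$ open pieces. A block of weight at most $h$ has at most $h2^h$ peelings, and each has strictly smaller weight. Reduction does not increase weight. So $\cB(\mathbf f)$ is computed in at most $h$ rounds, and has at most $kh\sum_{j<h}(h^22^h)^j=2^{O(h^2)}$ members.

Apply Lemma~\ref{lem:reduce} to a small context, treating placeholders as tables, and discard factors without arguments. The result can be written with $O(h)$ symbols. Thus only $2^{O(h^3)}$ contexts need to be tested, up to renaming, and each test is decidable.
\end{proof}

\begin{lemma}[The Type Determines the Future]\label{lem:transfer}
Let $\mathbf f$ and $\mathbf f'$ be $h$-bounded lists of the same type. For every context $C$, of any size and with any new sorts and tables,
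\[
C[\mathbf f]\propto1\quad\text{if and only if}\quad C[\mathbf f']\propto1 .
\]
\end{lemma}

\begin{proof}
Call a diagram \emph{covered} if its denominators and blocks are reduced and its open pieces belong to $\cB(\mathbf f)$. Write a covered diagram $N$ as a context applied to its open pieces. Let $N'$ be the term obtained by applying the same context to the corresponding members of $\cB(\mathbf f')$. If a piece can be named in two ways, their proportionality is expressed by a small context, and so it also holds in $\cB(\mathbf f')$. Hence $N'$ is well defined up to $\propto$, and $N\cong M$ implies $N'\propto M'$.

We claim that for every context $C$ there is a reduced covered diagram $N$ with
\begin{equation}\label{eq:invariant}
C[\mathbf f]\propto N,\qquad C[\mathbf f']\propto N'.
\end{equation}
This proves the lemma. Indeed, if $C[\mathbf f]\propto1$, then $N$ has no new free variable by Lemma~\ref{lem:unique}. Then $N'$ has none either, and $C[\mathbf f']\propto1$. The converse follows by symmetry.

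We prove the claim by induction on $C$. It is clear for $1$ and for tables. For a placeholder take $N=\red(f_i)$, suitably renamed, since $f_i\propto N$ is expressed by a small context. The constructions in Lemma~\ref{lem:reduce} for products, inverses and sums over new variables create no further pieces. They commute with priming up to $\propto$. So they give a covered diagram $N$ that satisfies~\eqref{eq:invariant}.

It remains to handle a denominator $D$, with scope $\partial$, that is isomorphic to a limb $\Lambda=N[Z]$. In each of two cases we find a covered diagram with fewer bound variables that satisfies~\eqref{eq:invariant}. Since the free variables of $\Lambda$ are those of $\partial$, every variable adjacent to $Z$ lies in $Z\cup\partial$.

\emph{Case 1: $\partial$ contains no old core variable.} Then $D$ lies outside the blocks, and every block with an item that meets $Z$ lies entirely in $\Lambda$. So $D$ and $\Lambda$ are covered, and $D'\propto\Lambda'$. Cancelling $D$ against $\Lambda$ in $N$ corresponds to cancelling $D'$ against $\Lambda'$ in $N'$. The other pieces are unchanged.

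\emph{Case 2: $\partial$ contains an old core variable.} Then $D$ is an item of a block $\beta=N[B]$, all old core variables of $\partial$ lie in $B$, and $Z$ is adjacent to them. If $Z$ had only old variables, $\Lambda$ would be a limb of the reduced diagram $\beta$, which is impossible. So $Z$ has a new variable, and $D$ has positive weight.

Let $J$ be the set of new variables of $Z$ that are free in $\beta$. The set $Z\cap B$ is a union of components of $B\setminus\partial$. Each of these components is adjacent to $J$, because $Z$ is connected and has a new variable. Conversely, every component adjacent to $J$ lies in $Z$. Therefore
\[
J^+=J\cup(Z\cap B).
\]
Some item of $\beta$ meets $Z$, so $J$ is nonempty. Thus $\beta$ is open and belongs to $\cB(\mathbf f)$.

Consider the limb $L=N[Z\cup B]$. Its items are those of $\beta$ together with those of $\Lambda$, so its weight is at most $2h$. All old core variables of $N$ that occur in these items lie in $Z\cup B$. Hence $L$ splits no block of $N$, and it is covered. Cancelling $D$ against $\Lambda$ within $L$ leaves exactly $\beta^{D,J}$. So
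\[
L\propto M,\qquad\text{where } M=\red(\beta^{D,J}).
\]
The diagram $M$ is covered, by the definition of $\cB(\mathbf f)$, and has weight at most $h$. All tables of $L$ and $M$ occur in $\beta$, because $\Lambda\cong D$. The relation $L\propto M$ is therefore expressed by a small context, and so $L'\propto M'$. Replace $L$ by $M$ in $N$. The result is covered, satisfies~\eqref{eq:invariant}, and has fewer bound variables.
\end{proof}

The reduction of $\beta^{D,J}$ may involve arbitrarily many cancellations in the distant past. The type does not need to describe them, because it already has names for the pieces that they leave.

\chapter{Verification in Dynamic Causal Networks}

\section{The DCN-Verify Algorithm}

Fix a DCN and two finite-memory formulas. We first express the window probabilities by further registers, which may have hidden arguments. Write the mechanism of each vertex as
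\[
\phi_{A,t}(z,\mathrm{pa})\Big/\sum_{z'}\phi_{A,t}(z',\mathrm{pa}),
\]
with a separate table $\phi_{A,t}$. Interpretations of the tables with $t>-b$ give exactly the models started at $-b$.

For each regime $r$, add a register $\alpha_r^t$ with one argument for every vertex of slices $t-\ell+1,\dots,t$, and put $\alpha_r^{-b}=1$. Multiply $\alpha_r^{t-1}$ by the mechanisms of the vertices of slice $t$ that are not intervened, and substitute constants for the fixed vertices. The sum of this product over the vertices of slice $t-\ell$ that are not fixed defines $\alpha_r^t$. By the truncated factorisation, its sum over the hidden vertices is $P_r^t$, up to a constant factor. Constant factors do not affect predictions.

We can now run all registers on any word over $\cA\cup\{\bullet\}$, starting from the value $1$. Where the formulas specify no term, in particular when the current letter is $\bullet$, their registers and outputs are set to $1$. Call a word \emph{good} if the two final outputs are proportional in $y$ in every interpretation. Then $\bullet^bw$ is good exactly when the predictions at $w$ coincide in all models started at $-b$.

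\begin{definition}[Signature]
Given a word $u$, shift time so that $u$ ends at time $0$. Declare the slices $t\ge1-\ell$ new and the others old. Unfold the final registers into terms in the tables $\phi_{A,t}$, and treat the constants of slices $1-\ell,\dots,0$ as additional arguments. Let $\mathbf f(u)$ list these terms under every possible identification of arguments of equal sort. The \emph{signature} of $u$ consists of the type of $\mathbf f(u)$, the last $\ell$ letters of $\bullet^\ell u$, and whether $u$ is good.
\end{definition}

\begin{lemma}[Finite State]\label{lem:signature}
All lists $\mathbf f(u)$ are $h$-bounded for one computable $h=m^{O(\ell)}$. If $u$ and $u'$ have the same signature, then for every word $v$, the word $uv$ is good if and only if $u'v$ is good.
\end{lemma}

\begin{proof}
Every update term has size at most some $m_1=m^{O(1)}$. The registers at times $t\le-\ell$ contain no new variables. One update turns a bound $x$ on their weights into the bound $m_1(x+1)$. So the final weights are $m^{O(\ell)}$, however long $u$ is. Only new sorts from slices $1-\ell,\dots,0$ occur, and we let $\Theta$ consist of the tables whose arguments all lie in these slices. A register with at most $h$ arguments has at most $h^h$ identifications. This proves the first statement.

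For empty $v$ the second statement is part of the signature. Otherwise let $O$ and $\widetilde O$ be the outputs after $uv$, and consider
\[
\frac{O(y)\,\widetilde O(y')}{O(y')\,\widetilde O(y)}
\]
with fresh variables $y'$. The steps after time $0$ use only new variables. This term is therefore $C[\mathbf f(u)]$, for a context $C$ that depends only on $v$ and on the last $\ell$ letters of $\bullet^\ell u$. A register applied to repeated variables is replaced here by its identified version. The term equals $1$ when $y=y'$, so $uv$ is good if and only if $C[\mathbf f(u)]\propto1$. Now apply Lemma~\ref{lem:transfer}.
\end{proof}

\begin{figure}[ht]
\hrule\medskip
Function \textbf{DCN-Verify}$(G,F,\widetilde F)$

INPUT: a DCN $G$ and finite-memory formulas $F,\widetilde F$

OUTPUT: a deterministic finite automaton that accepts a schedule if and only if $F$ and $\widetilde F$ agree at it in $G$
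\begin{enumerate}
\item create a state for the signature of the empty word, represented by that word;
\item for each state, with representative $u$, and each letter $a\in\cA\cup\{\bullet\}$:
\begin{enumerate}
\item compute the signature of $ua$;
\item if it has no state yet, create one, represented by $ua$;
\item add a transition labelled $a$ to the state of this signature;
\end{enumerate}
\item mark the states with good representatives as accepting;
\item let $\nu$ be the number of states, and make initial the state reached from that of line 1 by $\bullet^\nu$;
\item delete the transitions labelled $\bullet$ and return the automaton.
\end{enumerate}
\caption{The DCN-Verify algorithm}
\medskip\hrule
\end{figure}

\begin{theorem}[Soundness and Completeness of DCN-Verify]\label{thm:main}
For every DCN and every two finite-memory formulas, the schedules at which they agree form a regular language. DCN-Verify terminates and returns an automaton for this language with at most $2^{2^{m^{O(\ell)}}}$ states.
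\end{theorem}

\begin{proof}
Lemmas~\ref{lem:count} and~\ref{lem:signature} give termination and the bound. By Lemma~\ref{lem:signature} and induction on $u$, the representative of the state reached by $u$ from the state of line 1 has the same good continuations as $u$. So after line 3 the automaton recognises the good words.

Let $L_b$ be the set of schedules $w$ such that $\bullet^bw$ is good. A model started at $-b$ is also started at $-b-1$, so $L_0\supseteq L_1\supseteq\cdots$. The states reached by $\bullet^b$ repeat periodically for $b\ge\nu$, and a periodic decreasing sequence is constant. Hence $L_\nu=\bigcap_bL_b$. By Lemma~\ref{lem:stationary}, this is the set of schedules at which the formulas agree.
\end{proof}

The next statement is read directly from the automaton.

\begin{corollary}[All Horizons]\label{cor:horizons}
It is decidable whether a finite-memory formula is correct in a DCN at every schedule, or at every schedule of a given regular set. If it is wrong at some schedule, it is wrong at one of horizon at most $2^{2^{m^{O(\ell)}}}$. For words $u,v$ and a letter $a$, the set of $n$ for which it is correct at $ua^nv$ is eventually periodic and computable.
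\end{corollary}

For example, we can decide whether the transition-matrix formula derived under static confounding remains right at every lag when any given dynamic confounders are added. If it does not, we obtain the exact set of lags at which it fails.

\section{Selecting Interventions}

Let $G_1,\dots,G_k$ be candidate DCNs with the same observed metavariables. Let $F_1,\dots,F_k$ be finite-memory formulas for one causal effect, using only the observational regime. Say that a schedule \emph{refutes $j$ under $i$} if $F_j$ is correct at it in $G_j$ but not in $G_i$. Give each letter a nonnegative rational cost, and let costs add.

\begin{corollary}[Least-Cost Experiments]\label{cor:cost}
One can compute the pairs $(i,j)$ for which a refuting schedule exists, and a set of schedules of least total cost that contains one for each such pair.

Moreover, there is an integer $q$ with the following property. Fix domain sizes divisible by $q$, for observed and hidden metavariables. Fix one value for each observed metavariable, to serve as its constant at all times. For Lebesgue almost every stationary model of $G_i$, each selected schedule that refutes $j$ under $i$ has a causal effect different from the prediction of $F_j$.
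\end{corollary}

\begin{proof}
Form the product of the $k^2$ automata given by Theorem~\ref{thm:main}. The state reached by a schedule determines the pairs that it serves. Find a cheapest schedule for each reachable state by a shortest-path computation, and solve the resulting finite weighted covering problem.

For each selected schedule and each pair that it serves, Lemma~\ref{lem:stationary} gives a stationary counterexample whose constants do not vary with time. Let $q$ be a common multiple of all domain sizes in these counterexamples. A counterexample persists when we take its product with an independent uniform model, and when we relabel values. So one exists with the prescribed sizes and constants. The stationary law is a rational function of the mechanisms, and hence so is the error. A nonzero rational function vanishes only on a null set.
\end{proof}

\chapter{Limits of Verification}

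In this chapter the alphabet has one letter, nothing is intervened or hidden, and the effect to be predicted is just $P(Z_n)$. The lower bounds hold already in this special case.

\section{Late Errors}

Let $G_0$ have metavariables $Z,S$ and edges $Z_{t-1}\to Z_t\leftarrow S_t$, with $\ell=1$. The mechanism $\psi(a\mid b,s)$ of $Z_t$ is a quotient of marginals of the window probability.

Let $f$ and $g$ be distributions on tuples $(b_j)_{j\in I}$ of values of $Z_{t-1}$. Draw $b\sim f$, $b'\sim g$ and two uniform values $s,s'$ of $S_t$, all independently. Then draw each $a_j$ independently, with probability proportional to $\psi(a_j\mid b_j,s)\,\psi(a_j\mid b'_j,s')$. Write $f*g$ for the law of $(a_j)_{j\in I}$. It is a term in $f$, $g$ and $\psi$. Write $f_J$ for the marginal of $f$ on $J\subseteq I$.

\begin{lemma}[Pairing]\label{lem:pair}
In every model, $(f*g)_J$ depends only on the unordered pair $\{f_J,g_J\}$. Conversely, fix a model up to time $t-1$ and finitely many distributions. One can choose slice $t$ so that $P(Z_t)$ is not uniform and so that, among these distributions and for every nonempty $J$, the marginal $(f*g)_J$ determines $\{f_J,g_J\}$.
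\end{lemma}

\begin{proof}
The first statement is immediate from the sampling procedure. For the second, give $S_t$ a large number $d$ of values. Let the values of $Z_t$ be the two-element sets of pairs $(b,s)$, and let $\psi(\cdot\mid b,s)$ be uniform on the sets that contain $(b,s)$.

With probability $1-1/d$ we have $s\ne s'$. Then $a_j=\{(b_j,s),(b'_j,s')\}$ for all $j$, and $a_J$ reveals the unordered pair $\{b_J,b'_J\}$. The law of this pair lists the coefficients of the polynomial $(\sum_bf_J(b)\xi_b)(\sum_bg_J(b)\xi_b)$. By unique factorisation it determines $\{f_J,g_J\}$. So all the finitely many required inequalities hold for large $d$. They survive a small perturbation that makes $\psi$ positive and $P(Z_t)$ nonuniform.
\end{proof}

We now store an exponentially long tape in tables of linear arity. This device is familiar from the complexity of relational queries (Vardi, 1982). Here a tape cell is addressed by the choice of a marginal.

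\begin{theorem}[Doubly Exponential Delay]\label{thm:late}
In the fixed network $G_0$, deciding whether a finite-memory formula for $P(Z_n)$ is correct at every horizon is EXPSPACE-hard. There are such formulas, of size polynomial in $k$, that are correct at all horizons below $2^{2^k}$ and wrong at a later one.
\end{theorem}

\begin{proof}
Let $I=\{1,\dots,k\}\times\{0,1\}$. For $x\in\{0,1\}^k$, let $J(x)=\{(i,x_i):i\le k\}$. Every register holds a distribution on $I$-tuples, which is initially uniform. Choose a started \emph{test model} slice by slice, applying Lemma~\ref{lem:pair} to the current registers and their rearrangements. A pair of registers $(f,g)$ \emph{represents} a Boolean function $H$ on $\{0,1\}^k$ if:
\begin{itemize}
\item whenever $H(x)=0$, we have $f_{J(x)}=g_{J(x)}$ in every model;
\item whenever $H(x)=1$, we have $f_{J(x)}\ne g_{J(x)}$ in the test model.
\end{itemize}
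Equal registers represent $0$. Paired with the uniform distribution, $\prod_{j\in I}P(z_j)$ represents $1$, and the distribution proportional to $P(z_{(i,e)})$ represents the literal $[x_i=e]$. Exchanging the arguments $(i,0)$ and $(i,1)$ flips the input $x_i$.

Let $(f_1,g_1)$ and $(f_2,g_2)$ represent $H_1$ and $H_2$. By Lemma~\ref{lem:pair}, $(f_1*f_1,\,g_1*g_1)$ represents $H_1$ one step later. Two steps later,
\begin{align*}
\bigl((f_1*f_1)*(f_1*f_2),\ (g_1*g_1)*(g_1*g_2)\bigr)&\quad\text{represents }H_1\vee H_2,\\
\bigl((f_1*f_2)*(g_1*g_2),\ (f_1*g_2)*(g_1*f_2)\bigr)&\quad\text{represents }H_1\wedge H_2.
\end{align*}
For the first line, the nested unordered pair $\{\{a,a\},\{a,b\}\}$ determines $(a,b)$. For the second, $\{\{a,b\},\{a',b'\}\}=\{\{a,b'\},\{a',b\}\}$ holds exactly when $a=a'$ or $b=b'$. With extra registers for the intermediate results, we can thus simulate any synchronous circuit made of these gates, literals, input flips and delays, including feedback.

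Take a deterministic Turing machine that stays within $2^k$ cells and accepts with its head on cell $0$. Describe a configuration by functions $H_\sigma(x)$, meaning that cell $x$ holds the symbol $\sigma$, where symbols include the state of the head. With local rule $\delta$ and addresses modulo $2^k$, one step is
\[
H_\sigma^{\rm next}(x)=\bigvee_{\delta(\alpha,\beta,\gamma)=\sigma}H_\alpha(x-1)\wedge H_\beta(x)\wedge H_\gamma(x+1).
\]
Each $H(x\pm1)$ is a disjunction, over the length of the carry, of a conjunction of literals with a version of $H$ in which some inputs are flipped. This gives a circuit of polynomial size. Add delays so that all paths from $H$ to $H^{\rm next}$ take the same time $d$, and feed its outputs back to its inputs.

The first step can be recognised from the preceding letter $\bullet$. So we have a pulse, that is, a pair that represents $1$ at that step and $0$ afterwards. Delay the pulse until the subcircuits made of literals have settled. Take its conjunction with circuits for the initial configuration, and join these to the feedback by disjunctions, counted in $d$. The identically zero functions are mapped to themselves. Hence the feedback registers represent the successive configurations at intervals of $d$ steps, and zero at all other times.

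It remains to define the output at time $n$. Let $(f,g)$ be the pair for the accepting symbol at time $n-1$, and put $\rho=f_{J(0)}/g_{J(0)}$. Let $E_y$ average over independent arguments $z_j$, each with law proportional to $\psi(y\mid z_j,c)$, where $c$ is the constant of $S_n$. The output is
\[
P(y)\,E_y[\rho^2]\big/E_y[\rho]^2 .
\]
If the pair represents $0$ at cell $0$, then $\rho=1$ in every model, and the formula is correct. Otherwise $\rho$ is not constant in the test model. Choose the mechanism of slice $n$ anew, with three values $y_0,y_1,y_2$. Make $\psi(y_0\mid z,c)$ constant in $z$, and make $\psi(y_1\mid z,c)$ nearly concentrated on one $z$. The quotient then exceeds $1$ by a fixed amount at $y_0$, and is arbitrarily close to $1$ at $y_1$. By Lemma~\ref{lem:stationary} the formula is wrong at this horizon.

The formula is therefore wrong at some horizon exactly when the machine accepts, and no error occurs before its running time. Since EXPSPACE is closed under complement, this proves hardness. For the last statement, use a binary counter with $2^k$ digits, on a tape of $2^{k+2}$ cells, that accepts on overflow.
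\end{proof}

\section{Unbounded Memory}

Some longitudinal formulas, such as the general g-formula (Robins, 1986), involve tables indexed by entire histories. This suggests the following extension.

\begin{definition}[History Formula]
A \emph{history formula} is defined like a finite-memory formula, except that an argument or a summation variable may also be a history $\bar z=(z_1,\dots,z_t)$ of a metavariable. A term may pass the prefix $(z_1,\dots,z_{t-1})$ to a register of time $t-1$, and may use the entries in the current window as ordinary variables.
\end{definition}

\begin{theorem}[Undecidability]\label{thm:undecidable}
In the network $Z_{t-1}\to Z_t$, the set of history formulas for $P(Z_n)$ that are correct at every horizon is not recursively enumerable. In particular it is undecidable, and no calculus with an enumerable set of theorems proves the correctness of exactly these formulas.
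\end{theorem}

\begin{proof}
Let $T(z,u)=P(Z_t=u\mid Z_{t-1}=z)$. As test model take a stationary binary chain with $\det T>0$. A term with two arguments in one slice is a positive matrix. It \emph{encodes $0$} if it has rank one in every model, and it \emph{encodes $1$} if it has positive determinant in the test model.

The all-ones matrix encodes $0$, and $E=T^\top T$ encodes $1$. The matrix product computes conjunction. The entrywise product computes disjunction, because it multiplies the odds ratios of $2\times2$ matrices. The map $R\mapsto T^\top RT$ moves an encoded bit to the next slice.

Take a Turing machine with local rule $\delta$ and cells $0,1,\dots$, with an end marker in cell $-1$. It starts on a blank tape and, if it halts, it does so with a special symbol in cell $0$. For every symbol $\sigma$ we maintain a register
\[
R_\sigma(\bar z,\bar z')=\mathrm{const}\cdot\prod_{s=1}^tR_{\sigma,s}(z_s,z'_s),
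\]
where $R_{\sigma,s}$ encodes whether cell $t-s$ holds $\sigma$ in the $t$-th configuration. At $t=1$ each register is $E$ or $1$. Entrywise products of such registers, and matrix products over histories, act on each slice separately. We also maintain
\[
E(z_1,z_1')\qquad\text{and}\qquad K(\bar z,\bar u)=\prod_{s=2}^tT(z_{s-1},u_s),
\]
whose updates are evident.

To pass from $t-1$ to $t$, first extend each $R_\sigma$ to slice $t$, by the factor $E(z_t,z_t')$ if $\sigma$ is the end marker and by $1$ otherwise. Call the result $R^0_\sigma$. For $j=0,1$, let $R_\sigma^{j+1}=K^\top R^j_\sigma K$, multiplied entrywise by $E(z_1,z_1')$ if $\sigma$ is the blank. Slice $s$ of $R^j_\sigma$ describes cell $t-s-1+j$ of the previous configuration, since the cells from $t-1$ onward are still blank there. The new $R_\sigma$ is the entrywise product, over all triples with $\delta(\alpha,\beta,\gamma)=\sigma$, of the matrix products $R^0_\alpha R^1_\beta R^2_\gamma$.

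Let $B(z_t,z_t')$ be the register of the halting symbol, summed over both prefixes. With $c$ the constant of $Z_t$, output
\[
P(y)\,\frac{B(c,c)\,B(y,y)}{B(c,y)\,B(y,c)}.
\]
If $B$ encodes $0$, this is $P(y)$ in every model. If $B$ encodes $1$, the quotient in the test model equals $1$ at $y=c$ and exceeds $1$ at the other value. So the formula is correct at every horizon if and only if the machine does not halt.
\end{proof}

At any fixed horizon, the formulas in this proof are terms in one long window, so Theorem~\ref{thm:main} decides their correctness. The ability to verify each horizon separately thus does not, by itself, give a way to verify them all.

\chapter{Conclusions}

\section{Conclusions}

For positive models on finite domains of arbitrary size, the infinitely many predictions of a finite-memory formula in a DCN are classified by one finite automaton. The confounding may have any time span, and it makes no difference whether the mechanisms are time-invariant. This allows experiments to be assessed in advance over all horizons, as ALCAM does for a finite graph. For a fixed window, the first error can be delayed doubly exponentially long, but no longer. With memory of whole histories, no computable bound exists.

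\section{Future Work}

We have not determined the exact complexity of the decision problem, and we do not know whether it lies in EXPSPACE for a fixed window. Our method does not treat the addition of separate terms, which occurs in doubly robust recursions, or identities that hold only for particular domain sizes.

Theorem~\ref{thm:undecidable} uses sums over histories that are nested ever more deeply. The g-formula has only one such sum, and we leave open whether formulas of that intermediate kind can be verified at every horizon.

\chapter*{Bibliography}
\small
\begin{description}
\item[] Blondel, G. (2023). \emph{Causal Discovery and Prediction: Methods and Algorithms}. PhD thesis, Universitat Polit\`ecnica de Catalunya. arXiv:2309.09416.
\item[] Blondel, G., M. Arias and R. Gavald\`a (2017). Identifiability and transportability in dynamic causal networks. \emph{International Journal of Data Science and Analytics} 3. arXiv:1610.05556.
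\item[] Faben, J. and M. Jerrum (2015). The complexity of parity graph homomorphism: an initial investigation. \emph{Theory of Computing} 11.
\item[] Freni, F., L. Henckel and S. Weichwald (2026). Verifying formulas for interventional distributions. arXiv:2607.13883.
\item[] Henckel, L., T. W\"urtzen and S. Weichwald (2024). Adjustment identification distance: a gadjid for causal structure learning. \emph{UAI}. arXiv:2402.08616.
\item[] Huang, Y. and M. Valtorta (2006). Pearl's calculus of intervention is complete. \emph{UAI}.
\item[] Ibeling, D., T. Icard and M. Moss\'e (2024). On probabilistic and causal reasoning with summation operators. arXiv:2405.03069.
\item[] Jahn, E., K. Karnik and L. J. Schulman (2025). Causal identification in time series models. \emph{CLeaR}. arXiv:2504.20172.
\item[] Lov\'asz, L. (1967). Operations with structures. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 18.
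\item[] Nerode, A. (1958). Linear automaton transformations. \emph{Proceedings of the AMS} 9.
\item[] Pearl, J. (1995). Causal diagrams for empirical research. \emph{Biometrika} 82.
\item[] Peters, J. and P. B\"uhlmann (2015). Structural intervention distance for evaluating causal graphs. \emph{Neural Computation} 27.
\item[] Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7.
\item[] Shpitser, I. and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}.
\item[] Shpitser, I., T. VanderWeele and J. M. Robins (2010). On the validity of covariate adjustment for estimating causal effects. \emph{UAI}.
\item[] \emph{Validating Identifying Functionals Across Causal Diagrams} (2026). arXiv:2612.07232.
\item[] Vardi, M. Y. (1982). The complexity of relational query languages. \emph{STOC}.
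\end{description}

\end{document}
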